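# On the Critical Observation Duration for Least-Squares Hyperparameter Estimation in Network Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu et al. proved that the hyperparameter of an $n$-node network dynamical system can be recovered, as $n\to\infty$, by a least-squares fit of one simulated run to $T$ recorded population averages. Their duration $T$ is fixed, and their constants grow exponentially with it. We determine how far this restriction can be relaxed when their regularity and growth conditions hold with constants that are uniform in time.

In the worst case, the estimator is consistent well below a critical duration and inconsistent well above it. This duration is $n^2$ for independent nodes, and $n^{(D+2)/(D+1)^2}$ for nearest-neighbor dynamics with independent inputs on a $D$-dimensional lattice. Under time-uniform $\beta$-mixing at rate $k^{-\lambda}$, it is $n^{1+\lambda}$, $n^2/\log n$ or $n^2$ according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. For independent nodes ($D=0$) and for lattices, we also show that the worst-case error has order $\min\{1,T^{D+1/(D+2)}/n\}^{1/\alpha}$, provided that the population objective has growth order $\alpha\ge2$ and $T\ge\log^2n$.

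The lower bounds concern least squares on the full record, not arbitrary estimators. They use time-dependent vector fields and sensors, as the original framework allows.

## I. Introduction

A large inhomogeneous network has too many node parameters to estimate individually. A hierarchical model draws the parameters and initial states from a distribution with a low-dimensional hyperparameter $h$. One then simulates the network and adjusts $h$ until the simulated population averages match the recorded ones.

Yu, Hou, Wang, Zhang, Feng and Lu [1] justify this procedure for a fixed observation duration $T$. They bound the probability of a fixed error by $O(n^{-1/2})$ for independent nodes, and by $O(n^{-\lambda/(1+2\lambda)})$ under $\beta$-mixing at rate $k^{-\lambda}$. Their constants contain a bound on the Lipschitz constant of the flow that is exponential in $T$ [1, Proposition 2]. The estimates are therefore informative only for $T=O(\log n)$. In the experiments of [1], however, $T$ is comparable to $n$. This raises the question of how long a record can be before the guarantee becomes false.

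Earlier work points to the difficulty without giving a scale for it. The asymptotic theory of simulation estimators rests on uniform convergence of the objective [2]. For dynamic models, this has been obtained from damping or monotonicity conditions [3], [4]. Ribeiro et al. [5] show how, without contraction, the smoothness of a simulation objective can deteriorate exponentially with its length.

The closest negative result is due to McGoff and Nobel [6, Proposition 4.5]. They fit a single trajectory, optimizing over its initial state. They show that a model of positive entropy can defeat a true model of zero entropy by tracking sufficiently strong measurement noise. We borrow their idea of placing an unstable competitor beside a simple truth. Their result involves no population size and gives no rate, and our examples need no measurement noise.

We obtain the following worst-case critical durations under Assumptions 1 and 2 below.

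| Nodes | Critical duration |
|---|---|
| Independent | $n^2$ |
| Nearest-neighbor lattice of dimension $D$, independent inputs | $n^{(D+2)/(D+1)^2}$, that is, $n^{3/4},\ n^{4/9},\ n^{5/16},\dots$ |
| Time-uniform $\beta$-mixing, $\lambda<1$ | $n^{1+\lambda}$ |
| Time-uniform $\beta$-mixing, $\lambda=1$ | $n^2/\log n$ |
| Time-uniform $\beta$-mixing, $\lambda>1$ | $n^2$ |

The first threshold is attained by one explicit model with i.i.d. nodes and an exactly quadratic population objective. In that model, the estimator is consistent for $n\ll T\ll n^2$, although its objective does not converge uniformly. The threshold therefore cannot be reached by sharpening the uniform deviation bound in [1].

The following heuristic explains the exponent for independent nodes. By time $\tau$, an unstable flow can amplify about $\tau$ binary digits of $h$. Choosing these digits to suit the particular simulation moves the average by about $\sqrt{\tau/n}$. A wrong hyperparameter with bias $x$ can thus hide that bias from time $nx^2$ onward, having paid $nx^4$ in squared error. It can then also cancel the sampling error, which saves about $T/n$. Cost and saving balance at $x^2=\sqrt T/n$.

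The tools are classical. We select digits by a Sidon-type argument for lacunary sums [7]. Related growth of capacity with running time is known for recurrent networks [8]. On lattices we use a finite-speed estimate of Lieb–Robinson type [9]; see [10] for localization of spatial averages in lattice models.

Section II describes the model. Section III gives the preliminary lemmas and then treats independent, lattice-coupled and weakly-dependent nodes. Section IV concludes, and the Appendix proves the lemmas.

## II. Problem Formulation

We use the continuous-time model of [1]. The states $\mathbf s=(s_1,\dots,s_n)$ and parameters $\theta=(\theta_1,\dots,\theta_n)$ satisfy
$$
\dot s_i(t)=g_i(t,\mathbf s(t);\theta),\qquad i=1,\dots,n,
$$
where $\mathbf g=(g_i)$ is measurable. The *inputs* $(\mathbf s(0),\theta)$ are functions of a base random element $X$ and a hyperparameter $h$ in a compact Euclidean set $\mathcal H$. The same $X$ is used for every $h$. The simulated observations are
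$$
y_t(h)=\frac1n\sum_{i=1}^n\phi_t(s_i(t;h)),\qquad t=1,\dots,T.
$$

The record is $y_t^\star=y_t^\circ+w_t$, where $(y_t^\circ)_t$ is an independent copy of $(y_t(h^\star))_t$. The noises $w_t\sim N(0,\sigma^2I/n)$, with $\sigma\ge0$, are independent of one another and of both runs. A superscript $\circ$ always refers to the recorded run, and a bar over a node variable denotes its population average.

Write $|\cdot|$ for the Euclidean norm, $|\mathbf s|_\infty=\max_i|s_i|$, and $\|\cdot\|$ for the Euclidean norm of a sequence indexed by $t\le T$. Put
$$
\Delta(h)=\big(y_t(h)-y_t^\circ\big)_{t\le T},\qquad
L_T(h)=\frac1T\|\Delta(h)-w\|^2,\qquad
L_T^\star(h)=\mathbb E L_T(h).
$$

Our upper bounds hold for every measurable $\hat h$ satisfying
$$
L_T(\hat h)\le L_T(h^\star), \tag{1}
$$
which is the relaxed minimizer condition of [1]. Our lower bounds hold for every exact minimizer of $L_T$, so they do not depend on how ties are broken.

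The constants $C,c>0$ may change from line to line. They depend on $\mathcal H$, $\sigma$, the observation dimension and the constants in the hypotheses, but never on $n$ or $T$.

## III. Main Results

### A. Preliminary

**Assumption 1 (Regularity, uniformly in time).** There is $M\ge1$ such that, for all times, states, hyperparameters and values of $X$,
$$
|\mathbf s(0;h)|_\infty\le M,\qquad |\mathbf s(0;h)-\mathbf s(0;h')|_\infty\le M|h-h'|,
$$
$$
|\mathbf g(t,\mathbf s;\theta(h))|_\infty\le M(1+|\mathbf s|_\infty),
$$
$$
|\mathbf g(t,\mathbf s;\theta(h))-\mathbf g(t,\mathbf s';\theta(h'))|_\infty\le M\big(|\mathbf s-\mathbf s'|_\infty+|h-h'|\big).
$$
Each $\phi_t$ is $M$-Lipschitz and is bounded by $M$ on the reachable states.

**Assumption 2 (Growth at every duration).** There are $c_0>0$ and $\alpha\ge1$ such that
$$
L_\tau^\star(h)-L_\tau^\star(h^\star)\ge c_0|h-h^\star|^\alpha,\qquad h\in\mathcal H,\quad \tau=1,\dots,T.
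$$

Since $\mathcal H$ is compact, Assumption 2 amounts to the local-growth and outer-gap conditions of [1, Lemma 1], with the same constants for all durations. Assumption 1 and Gronwall's inequality give
$$
|\mathbf s(t;h)|_\infty\le2Me^{Mt},\qquad
|\mathbf s(t;h)-\mathbf s(t;h')|_\infty\le2Me^{Mt}|h-h'|. \tag{2}
$$

Let $Z_t(h)=y_t(h)-\mathbb Ey_t(h)$, and define
$$
v_T=\max_{t\le T}\mathbb E|y_t^\star-\mathbb Ey_t^\star|^2,\qquad
\Gamma_\tau=\max_{t\le\tau}\mathbb E\sup_{h\in\mathcal H}|Z_t(h)|^2 .
$$
The first two lemmas give the upper bounds. They require uniform concentration only on an initial part of the record.

**Lemma 1 (Initial-segment comparison).** Under Assumption 2 and (1), every integer $1\le\tau\le T$ satisfies
$$
c_0\,\mathbb E|\hat h-h^\star|^\alpha\le\frac{9Tv_T}{\tau}+4\Gamma_\tau .
$$

**Lemma 2 (Cost of exponential sensitivity).** Let $t\ge1$, and let $Z$ be a centered process on $\mathcal H$ with $Ce^{Mt}$-Lipschitz paths. Suppose that each coordinate of each $Z(h)$ is sub-Gaussian with variance proxy $\nu\ge1/n$. Then
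$$
\mathbb E\sup_h|Z(h)|^2\le C\nu\,(t+\log n).
$$

The next two lemmas are used in the lower bounds.

**Lemma 3 (Lacunary sums).** Let $\omega_1>0$, $\omega_{k+1}\ge4\omega_k$ and $\zeta_k\in\mathbb C$. On every closed interval of length $9/\omega_1$, the function
$$
a\mapsto\operatorname{Re}\sum_{k=1}^J\zeta_ke^{\mathrm i\omega_ka}
$$
takes every real value of modulus at most $\frac12\sum_k|\zeta_k|$.

**Lemma 4 (Measurement noise).** Condition on the inputs of both runs. Suppose that the vectors $\Delta(h)$, $h\in\mathcal H_0\subset\mathcal H$, span a space of dimension at most two. Suppose also that, for some $Q>0$ and $h'\in\mathcal H$,
$$
\inf_{h\in\mathcal H_0}\|\Delta(h)\|^2\ge Q,\qquad \|\Delta(h')\|^2\le Q/4 .
$$
Then, with conditional probability at least $1-192\sigma^2/(nQ)$, no minimizer of $L_T$ lies in $\mathcal H_0$.

**Conventions for the examples.** We always take $\mathcal H=[-1,1]$ and $h^\star=0$. Variables named $U$ or $V$ have density $(1-|x|)_+$, and variables named $\Phi$ are uniform on $[0,2\pi]$. All these variables and the node parameters are independent.

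The hyperparameter enters only through Lipschitz shifts of the triangular variables in the initial state. Hence the inputs are i.i.d. across nodes, with compactly supported densities that are Lipschitz in $h$. The vector fields are smooth in the state. The examples therefore also meet the density and differentiability requirements of [1, Assumptions 2 and 7].

### B. Estimation via Observations of Independent Nodes

**Problem 1.** The base element $X=(X_1,\dots,X_n)$ has independent coordinates. The input $(s_i(0),\theta_i)$ is a function of $(X_i,h)$, and $g_i$ depends only on $(t,s_i,\theta_i)$.

**Theorem 1 (Critical duration for independent nodes).**

(a) In Problem 1, under Assumptions 1 and 2, every estimator satisfying (1) obeys
$$
\mathbb E|\hat h-h^\star|^\alpha\le C\,\frac{\sqrt T+\log n}{n}.
$$

(b) There is one node model, depending on neither $n$ nor $T$, whose i.i.d. populations satisfy both assumptions with $\alpha=2$ and $c_0=1/3$. For every fixed $\sigma\ge0$, it has the following properties as $n\to\infty$.

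1. If $T/n\to\infty$, then $\sup_h|L_T(h)-L_T^\star(h)|\ge1/200$ with probability tending to one.
2. If $T/n^2\to\infty$, then every minimizer of $L_T$ exceeds $h^\star+1/10$ with probability tending to one.

For this model, the minimizers converge to the truth when $T=o(n^2)$ and stay away from it when $T/n^2\to\infty$.

*Proof of (a).* Hoeffding's lemma, (2) and Lemma 2 give $v_T\le C/n$ and $\Gamma_\tau\le C(\tau+\log n)/n$. Apply Lemma 1 with $\tau=\lceil\sqrt T\rceil$. ∎

*Proof of (b).*

**Step 1: the model.** Let $a(h)=(h-0.1)_+$, and let $\theta_i$ be uniform on $[1,2]$. Let $\chi$ be the indicator of $\bigcup_{k\ge0}[4^k,2\cdot4^k)$. A node has state $(b,p,u)$, with
$$
(b_i,p_i,u_i)(0)=\big(h+U_i,\ \Phi_i,\ a(h)+V_i\big),\qquad
\dot b_i=\dot p_i=0,\qquad \dot u_i=\chi(t)\theta_iu_i .
$$
Put $\mathcal E_k=\{2\cdot4^k,\dots,4^{k+1}-1\}$. The sensor is $\phi_t=b+\cos(u+p)$ for $t\in\{1\}\cup\bigcup_k\mathcal E_k$, and $\phi_t=0$ otherwise. Assumption 1 holds with an absolute constant.

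Because $\Phi_i$ is uniform, $\cos(u_i+p_i)$ is centered and its law does not depend on $h$. It is also independent of $U_i$. Hence $L_\tau^\star(h)-L_\tau^\star(0)$ equals $h^2$ times the fraction of times $t\le\tau$ at which the sensor is on. The local minima of this fraction occur at $\tau=2\cdot4^k-1$, where the sensor has been on $(2\cdot4^k+1)/3$ times. Thus Assumption 2 holds with $c_0=1/3$.

Let $\Lambda_k=(4^{k+1}-1)/3$, so that $\Lambda_{k+1}\ge4\Lambda_k$. For $t\in\mathcal E_k$,
$$
y_t(h)=h+\bar U+W_k(a(h)),\qquad
W_k(a)=\frac1n\sum_i\cos\big(e^{\theta_i\Lambda_k}(a+V_i)+\Phi_i\big).
$$

**Step 2: a wrong hyperparameter fits well.** We claim that, for each $\rho>0$, all large $n$ and all $T$,
$$
\mathbb P\Big(\min_{h'\in[0.15,\,0.2]}\|\Delta(h')\|^2\le C_\rho\big(n+T/n^2\big)\Big)\ge1-\rho. \tag{3}
$$

Fix $K\ge\max\{1,80/\rho\}$. Call node $i$ *isolated* if $|\theta_i-\theta_j|\ge2/(Kn)$ for all $j\ne i$. Each node fails to be isolated with probability at most $4/K$. By Markov's inequality, at least $0.9n$ nodes are isolated with probability at least $1-\rho/2$. We work on this event.

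Let $k_0$ be the least $k$ with $\Lambda_k\ge Kn$. For $k\ge k_0$, the frequencies $e^{\theta_i\Lambda_k}$ of the isolated nodes are at least $e^{\Lambda_k}$. Arranged in increasing order, they have successive ratios at least $e^2>4$. Apply Lemma 3 to these nodes, and bound the contribution of the others by $0.1$. It follows that, on every closed interval of length $9e^{-\Lambda_k}$, the function $W_k$ takes a value at least $0.35$ and a value at most $-0.35$.

For $t\in\mathcal E_k$, put
$$
\eta_k=y_t^\circ-\bar U,\qquad
\tilde\eta_k=\eta_k\mathbf 1_{\{|\eta_k|\le0.1\}},\qquad
F_k(h)=h+W_k(a(h))-\tilde\eta_k .
$$
The function $F_k$ changes sign on every closed subinterval of $[0.15,0.2]$ of length $9e^{-\Lambda_k}$. We can therefore choose closed intervals
$$
[0.15,0.2]\supset I_{k_0}\supset I_{k_0+1}\supset\cdots,\qquad |I_k|=9e^{-\Lambda_k},
$$
such that $I_{k+1}$ contains a zero of $F_k$. Let $h'$ be their common point. Since $F_k$ is $2e^{2\Lambda_k}$-Lipschitz, for large $n$ we have
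$$
|F_k(h')|\le18e^{2\Lambda_k-\Lambda_{k+1}}\le18e^{-2\Lambda_k}\le1/n,\qquad k\ge k_0 .
$$

On $\mathcal E_k$, the residual is $\Delta_t(h')=F_k(h')+\tilde\eta_k-\eta_k$. The variable $\eta_k$ is an average of $n$ independent, bounded, centered variables, so
$$
\mathbb E|\eta_k-\tilde\eta_k|^2\le100\,\mathbb E\eta_k^4\le C/n^2 .
$$
By Markov's inequality, the squared truncation errors sum over $t\le T$ to at most $C_\rho T/n^2$, except with probability $\rho/2$.

Finally, $4^{k_0}=3\Lambda_{k_0-1}+1\le4Kn$. At most $8Kn$ times therefore precede $\mathcal E_{k_0}$, and the residual is bounded at each of them. This proves (3).

**Step 3: failure of uniform convergence.** If $T/n\to\infty$, then (3) gives
$$
L_T(h')\le2\big(\|\Delta(h')\|^2+\|w\|^2\big)/T\to0
$$
in probability. On the other hand, $L_T^\star(h')\ge0.15^2/3>1/200$. This proves assertion 1.

**Step 4: nearby hyperparameters fit worse.** Let $k$ be the largest integer with $4^{k+2}\le T$. The windows $\mathcal E_k$ and $\mathcal E_{k+1}$ lie in $[1,T]$, and each has at least $T/32$ elements.

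For $h\le0.1$, we have $a(h)=0$. The residuals on these two windows then differ by
$$
N=W_{k+1}(0)-W_k(0)-W_{k+1}^\circ(0)+W_k^\circ(0),
$$
which does not depend on $h$. Hence $\|\Delta(h)\|^2\ge TN^2/64$.

The variable $N$ is an average of $n$ i.i.d. centered variables bounded by $4$. Their variance is
$$
2-2\,\mathbb E\cos\big((e^{\theta\Lambda_{k+1}}-e^{\theta\Lambda_k})V\big)\ge1,
$$
because the characteristic function of $V$ at $x$ is at most $4/x^2$. By the Berry–Esseen theorem, for large $n$ and with probability at least $1-\rho$,
$$
\inf_{h\le0.1}\|\Delta(h)\|^2\ge Q:=c_\rho T/n .
$$

If $T/n^2\to\infty$, the bound in (3) is eventually below $Q/4$, and $nQ\to\infty$. For $h\le0.1$, the vector $\Delta(h)$ is affine in $h$, so Lemma 4 applies. Since $\rho$ is arbitrary, assertion 2 follows. ∎

### C. Estimation via Observations of Lattice-Coupled Nodes

We next allow the dynamics to create dependence whose range grows with time. No mixing condition is imposed.

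**Problem 2.** For $D\ge1$, the nodes form the box $\{1,\dots,\ell\}^D$, so $n=\ell^D$. The inputs are independent as in Problem 1. The function $g_i$ depends only on $t$, $\theta_i$, $s_i$ and the states of the nearest neighbors of $i$. For $D=0$, we mean Problem 1.

Define
$$
\gamma=\frac{(D+1)^2}{D+2}=D+\frac1{D+2}.
$$

**Theorem 2 (Worst-case error on lattices).** Let $D\ge0$.

(a) In Problem 2, under Assumptions 1 and 2, every estimator satisfying (1) obeys
$$
\mathbb E|\hat h-h^\star|^\alpha\le C\,\frac{T^\gamma}{n}\Big(1+\frac{\log n}{\sqrt T}\Big).
$$

(b) Let $\alpha\ge2$, $\sigma\ge0$ and $0<\rho<1$. There are $c>0$ and $n_0$ with the following property. For every admissible $n\ge n_0$ and every $T\ge\log^2n$, some instance of Problem 2 satisfies both assumptions, with $c_0=1$ and $M$ depending only on $\alpha$, and
$$
\mathbb P\Big(\text{every minimizer }\hat h\text{ of }L_T\text{ satisfies }
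|\hat h-h^\star|^\alpha\ge c\min\{1,T^\gamma/n\}\Big)\ge1-\rho .
$$

Since $\mathcal H$ is bounded, the two bounds match up to constants for $T\ge\log^2n$. The critical duration is $n^{1/\gamma}$. For independent nodes and quadratic growth, the worst-case error below this duration is of order $T^{1/4}/\sqrt n$.

*Proof of (a).* The case $D=0$ is Theorem 1(a), so let $D\ge1$. We first show that each coordinate of $Z_t(h)$ is sub-Gaussian with variance proxy $Ct^D/n$. For $t>\ell$, this follows from boundedness.

For $t\le\ell$, partition the lattice into at most $(2\ell/t)^D$ boxes with sides at most $t$. Change the base variables in one box $B$, keeping $h$ fixed. Let $\delta_k(t')$ be the largest resulting change of $s_i(t')$ over nodes at graph distance at least $k$ from $B$. By (2) and locality, for $t'\le t$,
$$
\delta_0(t')\le4Me^{Mt},\qquad
\delta_k(t')\le M\int_0^{t'}\delta_{k-1}(t'')\,dt''\quad(k\ge1).
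$$
Induction gives
$$
\delta_k(t)\le4Me^{Mt}\frac{(Mt)^k}{k!}\le4Me^{4Mt-k}.
$$

At most $(t+2k)^D$ nodes lie within distance $k$ of $B$. Hence $ny_t(h)$ changes by at most
$$
2M(t+8Mt)^D+C\sum_{k>4Mt}(t+2k)^De^{4Mt-k}\le Ct^D .
$$
A centered function of independent variables with bounded differences $c_B$ is sub-Gaussian with variance proxy $\frac14\sum_Bc_B^2$ [11]. Here this proxy is at most $C(n/t^D)(t^D/n)^2=Ct^D/n$, as claimed.

Consequently $v_T\le CT^D/n$, and Lemma 2 gives $\Gamma_\tau\le C\tau^D(\tau+\log n)/n$. By Lemma 1,
$$
\mathbb E|\hat h-h^\star|^\alpha\le\frac Cn\Big(\frac{T^{D+1}}{\tau}+\tau^{D+1}+\tau^D\log n\Big). \tag{4}
$$
Take $\tau=\lceil T^{(D+1)/(D+2)}\rceil$, which lies between $\sqrt T$ and $T$. ∎

*Proof of (b).* The example has two components. Small clusters hide the bias of a wrong hyperparameter early. Large clusters later produce a sampling error that only a wrong hyperparameter can cancel. Both are instances of one module.

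**Step 1: the module.** Its parameters are a side length $r$, a number of groups $J$ and a frequency $\omega\ge n^2$.

For $D\ge1$ and $r\le\ell$, choose $K=\lfloor\ell/r\rfloor^D$ disjoint cubes of side $r$. For $D=0$, take $K=n$ single-node cubes. In both cases,
$$
2^{-D}n\le Kr^D\le n,\qquad \nu:=\frac{r^{2D}K}{n^2}\asymp\frac{r^D}{n}.
$$
Give each cube a rooted spanning tree of depth at most $Dr$. Assuming $J\le K$, split the cubes into $J$ groups, each with at least $K/(2J)$ members. Put $\omega_k=4^k\omega$ and $t_1=\lceil\log\omega_J\rceil$.

Each node has coordinates $(u_i,p_i,z_i)$, initially $(a(h)+V_i,\Phi_i,V_i')$. The 1-Lipschitz function $a$ is specified in Step 2. All time derivatives vanish except the following.

| Nodes | Time interval | Equation |
|---|---|---|
| Root $j$ in group $k$ | $[0,\log\omega_k)$ | $\dot u_j=u_j$ |
| Every node $i$ | $[0,t_1)$ | $\dot z_i=-z_i$ |
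| Every root $j$ | $[t_1,t_1+1)$ | $\dot z_j=\cos(u_j+p_j)$ |
| Node $i$ at depth $d\ge1$ | $[t_1+d,t_1+d+1)$ | $\dot z_i=z_{\mathrm{parent}(i)}$ |

The module finishes by time $t_1+Dr+1$. From then on, the value $z_i$ at a node of a cube equals the cosine computed at its root, plus the sum of the values $z(t_1)$ along its path to the root. That sum has modulus at most $ne^{-t_1}\le1/n$. The same bound holds for $z_i$ at nodes outside the cubes.

Thus $|z_i|\le2$ at all times, and the final average is
$$
\bar z=W(a(h))+\varrho,\qquad
W(a)=\operatorname{Re}\sum_{k=1}^J\zeta_ke^{\mathrm i\omega_ka},\qquad
\zeta_k=\frac{r^D}n\sum_{j\text{ root in group }k}e^{\mathrm i(\omega_kV_j+\Phi_j)} .
$$
Here $\varrho$ is centered, does not depend on $h$, and satisfies $|\varrho|\le1/n$. The module has three properties.

- **(M1)** The final average is centered, and its law does not depend on $h$. Moreover, $\mathbb EW(0)^2=\nu/2$, and $W(0)/\sqrt{\nu/2}$ converges in law to $N(0,1)$ as $K\to\infty$.
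- **(M2)** The function $W$ is $4^J\omega$-Lipschitz.
- **(M3)** With probability at least $1-16/J$, the function $W$ takes every value of modulus at most $\frac18\sqrt{J\nu}$ on every closed interval of length $9/\omega$.

Property (M1) holds because the phases are i.i.d. uniform modulo $2\pi$. Property (M2) follows from $\sum_k|\zeta_k|\le1$.

For (M3), let $\Sigma$ be a sum of $m$ independent uniform points of the unit circle. Then $\mathbb E|\Sigma|^2=m$ and $\mathbb E|\Sigma|^4\le2m^2$, so Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{m/2}$. Hence $\sum_k|\zeta_k|$ has mean at least $\frac12\sqrt{J\nu}$ and variance at most $\nu$. By Chebyshev's inequality, it is at least $\frac14\sqrt{J\nu}$ with probability at least $1-16/J$. Now apply Lemma 3.

**Step 2: the system.** Put
$$
S=\min\{T,\lfloor n^{1/\gamma}\rfloor\},\qquad
\tau=\Big\lfloor\tfrac12S^{(D+1)/(D+2)}\Big\rfloor,\qquad
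R=\Big\lfloor\frac S{4D+4}\Big\rfloor .
$$
All limits below are as $n\to\infty$, uniformly in $T\ge\log^2n$. For large $n$, we have
$$
S\ge\log^2n,\qquad \tau\ge\tfrac12\log n-1,\qquad \tau=o(S),\qquad (2\tau)^{D+1}\le S^\gamma\le n .
$$

Use two independent modules, with outputs $z^{(1)},z^{(2)}$ and parameters
$$
(r,J,\omega)=(\tau,\ \tau,\ n^2)
\qquad\text{and}\qquad
(r,J,\omega)=(R,\ \lfloor\log S\rfloor,\ 4^\tau n^3).
$$
Their quantities carry subscripts 1 and 2. For $D\ge1$, both side lengths are at most $S\le\ell$. There are enough cubes, since
$$
K_1\ge n/(2\tau)^D\ge2\tau,\qquad K_2\ge n/S^D\ge S^{1/(D+2)} .
$$
The first module finishes by a time $T_1\le C\tau$. For large $n$, both finish by time $S/2$.

For a small constant $\delta>0$, set
$$
x=\delta\sqrt{\tau^{D+1}/n},\qquad
\varepsilon=x^{2/\alpha},\qquad
a(h)=(h-\varepsilon)_+,\qquad
\mu(h)=\operatorname{sgn}(h)|h|^{\alpha/2}.
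$$
Since $x\le\delta$, we can arrange that $2\varepsilon\le1$. Give each node a further constant coordinate $b_i=\mu(h)+U_i$, and observe
$$
\phi_t=\big(b+\mathbf 1_{\{t\ge T_1\}}z^{(1)},\ \mathbf 1_{\{t>S/2\}}z^{(2)}\big).
$$
Assumption 1 holds with $M$ depending only on $\alpha$. By (M1), the excess population objective is exactly $|h|^\alpha$ at every duration, so Assumption 2 holds with $c_0=1$.

Before time $T_1$, the residual is $(\mu(h)+\eta_0,0)$, where $\eta_0=\bar U-\bar U^\circ$. Its first coordinate for $t\ge T_1$ and its second coordinate for $t>S/2$ are, respectively,
$$
F_1(h)=\mu(h)+W_1(a(h))-\eta_1,\qquad F_2(h)=W_2(a(h))-\eta_2 .
$$
Here
$$
\eta_1=W_1^\circ(0)+\varrho_1^\circ-\varrho_1-\eta_0,\qquad
\eta_2=W_2^\circ(0)+\varrho_2^\circ-\varrho_2 .
$$
In particular, $\mathbb E\eta_0^2\le1/n$ and $\mathbb E\eta_j^2\le C\nu_j$ for $j=1,2$.

**Step 3: hyperparameters at most $\varepsilon$ fit poorly.** For $h\le\varepsilon$, we have $F_2(h)=F_2(0)$. By (M1), $F_2(0)/\sqrt{\nu_2}$ converges in law to $N(0,1)$. This residual is incurred at least $T/2$ times, and $\nu_2\asymp S^D/n$. Hence, for large $n$ and with probability at least $1-\rho/2$,
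$$
\inf_{h\le\varepsilon}\|\Delta(h)\|^2\ge Q:=c_\rho TS^D/n, \tag{5}
$$
where $c_\rho>0$ does not depend on $\delta$. These vectors $\Delta(h)$ equal $\Delta(0)$ plus $\mu(h)$ times a fixed vector, so they span at most two dimensions.

**Step 4: a larger hyperparameter fits better.** The quantities $J_1$, $J_2$ and $nx^2$ tend to infinity. With probability tending to one, (M3) therefore holds for both modules, and
$$
|\eta_0|\le x,\qquad |\eta_j|\le\tfrac1{16}\sqrt{J_j\nu_j}\quad(j=1,2).
$$

Since $\sqrt{J_1\nu_1}\ge2^{-D/2}x/\delta$, a sufficiently small $\delta$ ensures
$$
\mu(2\varepsilon)=2^{\alpha/2}x\le\tfrac1{16}\sqrt{J_1\nu_1}.
$$
Also $\varepsilon\ge x\ge\delta/\sqrt n\ge9/n^2$ for large $n$. By (M3) and continuity, $F_1$ has a zero in $[\varepsilon,2\varepsilon]$.

Choose a closed subinterval of length $9/(4^\tau n^3)$ containing that zero. By (M3) for the second module, it contains a zero $h'$ of $F_2$. By (M2) for the first, $|F_1(h')|\le C/n$. Using $\tau^{D+2}\le S^{D+1}$, we obtain
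$$
\|\Delta(h')\|^2\le CT_1x^2+\frac{CT}{n^2}
\le C_1\delta^2\frac{S^{D+1}}n+\frac{CT}{n^2},
$$
where $C_1$ does not depend on $\delta$.

Take $\delta$ small enough that also $C_1\delta^2\le c_\rho/8$. Since $S\le T$, the last bound is at most $Q/4$ for large $n$. Moreover, $nQ\to\infty$. By (5) and Lemma 4, every minimizer exceeds $\varepsilon$ with probability at least $1-\rho$. Finally,
$$
\varepsilon^\alpha=\delta^2\tau^{D+1}/n\ge c\min\{1,T^\gamma/n\}.\qquad∎
$$

**Remark 1.** Under the same assumptions, fitting only the first observation gives $\mathbb E|\hat h-h^\star|^\alpha\le C(1+\log n)/n$, by Theorem 2(a) with $T=1$. The lower bounds therefore measure the damage done by fitting the whole record.

**Remark 2.** Inequality (4) uses Assumption 2 at the single duration $\tau$. If growth is known only at the full duration, it still gives the bound $CT^D(T+\log n)/n$.

### D. Estimation via Observations of Weakly-Dependent Nodes

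We finally consider the mixing condition of [1], with a constant that does not grow in time. For a node set $A$, let
$$
\mathcal F_t(A)=\sigma\{s_i(t;h):i\in A,\ h\in\mathcal H\}.
$$
The coefficient $\beta$ of two $\sigma$-fields is the total variation distance between their joint law and the product of their marginal laws.

**Problem 3.** There are $\lambda>0$ and $C_\beta<\infty$ such that
$$
\beta\big(\mathcal F_t(A),\mathcal F_t(B)\big)\le C_\beta k^{-\lambda} \tag{6}
$$
whenever $t\ge0$, $|A|\le2$ and $\min_{i\in A,\,j\in B}|i-j|\ge k\ge1$.

In [1, Assumption 6], the $\sigma$-fields also include the independent recorded run. This changes $C_\beta$ by at most a factor of two. Define
$$
\kappa_n=\frac1n\sum_{k=1}^nk^{-\lambda},\qquad
T_\lambda(n)=\frac n{\kappa_n}\asymp
\begin{cases}
n^{1+\lambda},&\lambda<1,\\
n^2/\log n,&\lambda=1,\\
n^2,&\lambda>1.
\end{cases}
$$

**Theorem 3 (Critical duration under weak dependence).** Fix $\lambda>0$ and $\sigma\ge0$.

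(a) Consider any sequence of instances of Problem 3 satisfying Assumptions 1 and 2 with common constants. If $T=o(T_\lambda(n))$, then every estimator satisfying (1) has $\mathbb E|\hat h-h^\star|^\alpha\to0$.

(b) There is a sequence of systems, not depending on $T$, which for all large $n$ satisfy (6) and both assumptions with $\alpha=2$ and common constants. If $T/T_\lambda(n)\to\infty$, then every minimizer of $L_T$ exceeds $h^\star+1/10$ with probability tending to one.

*Proof of (a).* The covariance of bounded variables is at most a constant times their $\beta$ coefficient. Hence $v_T\le C\kappa_n$.

We use Berbee's coupling in the form of [1, Lemma 8]. Suppose that each member of a finite sequence of Polish-valued random elements has $\beta$ coefficient at most $b$ with all later members jointly. Then, on an extension of the probability space, there are mutually independent copies, each differing from its original with probability at most $b$.

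Fix $t$ and an integer $1\le q\le n$. Apply this coupling to the curves $h\mapsto\phi_t(s_i(t;h))$ within each residue class modulo $q$. Let $Z_t'$ be the centered average of the copies. The quantity $\sup_h|Z_t-Z_t'|$ is at most $2M$ times the fraction of mismatched curves, so
$$
\mathbb E\sup_h|Z_t-Z_t'|^2\le Cq^{-\lambda}.
$$

Hoeffding's lemma within classes and Hölder's inequality across classes give each coordinate of $Z_t'(h)$ the variance proxy $Cq/n$. The copies retain the Lipschitz bound that follows from (2). Lemmas 1 and 2 therefore give
$$
\mathbb E|\hat h-h^\star|^\alpha\le
C\Big(\frac{T\kappa_n}\tau+\frac{q(\tau+\log n)}n+q^{-\lambda}\Big).
$$

Put $\delta_n=T\kappa_n/n\to0$, and choose $\tau=\min\{T,\lceil n\sqrt{\delta_n}\rceil\}$. Then $\tau/n\to0$ and $T\kappa_n/\tau\le\max\{\kappa_n,\sqrt{\delta_n}\}\to0$. Let $n\to\infty$ and then $q\to\infty$. ∎

*Proof of (b).* For $\lambda>1$, use Theorem 1(b). Now let $\lambda\le1$, so that $n\kappa_n\to\infty$. We add correlated bursts to the model of Theorem 1(b).

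**Step 1: a burst field.** Choose $\delta>0$ with $\delta\sum_{j\ge1}2^{-j\lambda}\le1/2$. Independently activate each dyadic interval $I\subset\{1,\dots,n\}$ of size at least two with probability $\delta|I|^{-\lambda}$. Give each interval an independent uniform sign. Let $\xi_i$ be the sign of the largest active interval containing $i$, or zero if there is none.

The maximal active intervals are disjoint. Given that an interval is active, it is maximal with probability at least $1/2$. Hence
$$
\mathbb E\bar\xi^2
=\frac1{n^2}\sum_I|I|^2\,\mathbb P(I\text{ is maximal active})
\asymp\frac1n\sum_{j=1}^{\lfloor\log_2n\rfloor}2^{j(1-\lambda)}
\asymp\kappa_n .
$$

Let $A$ and $B$ be at distance at least $k$. Define $\xi_A'$ like $\xi_A$, using only intervals of size at most $k$. Such an interval cannot meet both $A$ and $B$, so $\xi_A'$ is independent of $\xi_B$. Therefore
$$
\beta\big(\sigma(\xi_A),\sigma(\xi_B)\big)\le2\,\mathbb P(\xi_A\ne\xi_A')\le C|A|k^{-\lambda}. \tag{7}
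$$

**Step 2: the system.** Give each node an additional uniform parameter whose law does not involve $h$. Generate i.i.d. copies $\xi(1),\xi(2),\dots$ of the burst field as measurable functions of these parameters. This is permitted because $g_i$ may depend on all of $\theta$.

Let $\psi$ be smooth, supported in $(-\frac12,\frac12)$, with $0\le\psi\le\psi(0)=1$. Let $f:\mathcal H\to[0,1]$ be Lipschitz, with $f=1$ on $[-1,0.1]$ and $f=0$ on $[0.15,1]$. Add two coordinates to the model of Theorem 1(b):
$$
m_i(0)=f(h)+U_i',\qquad \dot m_i=0,\qquad
z_i(0)=V_i',\qquad \dot z_i=m_i\sum_{k\ge1}\psi'(t-k)\xi_i(k).
$$
Observe $z$ as a second sensor coordinate at all times. Then
$$
z_i(t)=V_i'+m_i\sum_{k\ge1}\psi(t-k)\xi_i(k),
$$
and Assumption 1 holds.

At any real time, the state curve of node $i$ depends only on one value $\xi_i(k)$, with $k$ determined by that time, and on variables private to the node. These private variables are independent across nodes and independent of the bursts. Thus (7) implies (6).

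The second observation coordinate is centered. Its variance is $f(h)^2\,\mathbb E\bar\xi^2$ plus a term independent of $h$. For all large $n$ and all $\tau$, it follows that
$$
L_\tau^\star(h)-L_\tau^\star(0)\ge\frac{h^2}3-C\kappa_n\mathbf 1_{\{h>0.1\}}\ge\frac{h^2}4 .
$$
This verifies Assumption 2.

**Step 3: comparison.** Put $Q=T\,\mathbb E\bar\xi^2\asymp T\kappa_n$. The hypothesis on $T$ gives $n=o(Q)$, and $n\kappa_n\to\infty$ gives $T/n=o(Q)$.

The second coordinate of $y_t(h)-y_t^\star$ equals
$$
f(h)\bar\xi(t)-\bar\xi^\circ(t)+\eta_t,
$$
where $\eta_t$ does not depend on $h$ and $\mathbb E\eta_t^2\le C/n$. Hence $\|\eta\|^2$ is $o_{\mathbb P}(Q)$, as is $\|w\|^2$.

The quantities $\|\bar\xi^\circ\|^2$ and $\|\bar\xi-\bar\xi^\circ\|^2$ are sums of independent variables in $[0,4]$, with means $Q$ and $2Q$. Their variances are at most four times their means. Since $Q\to\infty$, each is asymptotic to its mean in probability. As $f=1$ on $[-1,0.1]$,
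$$
\inf_{h\le0.1}TL_T(h)\ge(2-o_{\mathbb P}(1))\,Q .
$$

By (3), some $h'\in[0.15,0.2]$ makes the first coordinate of $\Delta(h')$ have squared norm $O_{\mathbb P}(n+T/n^2)=o_{\mathbb P}(Q)$. Since $f(h')=0$,
$$
TL_T(h')\le(1+o_{\mathbb P}(1))\,Q .
$$
Thus, with probability tending to one, no minimizer is at most $0.1$. ∎

## IV. Conclusion

When regularity and growth hold uniformly in time, the fixed duration in [1] can be replaced by a power of the population size in each of the three settings studied here. Our examples show that the resulting durations cannot be improved in order. Beyond them, an optimizer can use the fine digits of the hyperparameter to exploit one particular simulation, even though the population objective identifies the truth at every duration.

The examples are worst cases, built with time-dependent vector fields and sensors. We have not shown that autonomous systems with a fixed sensor attain the same thresholds. The lower bound in Theorem 2 does not cover $T<\log^2n$. Our results also make no claim about sequential methods such as the ensemble Kalman filter used in the experiments of [1].

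## Appendix: Comparison and Concentration Tools

*Proof of Lemma 1.* Write $m_t(h)=\mathbb Ey_t(h)$. Independence of the simulation and the record gives
$$
L_\tau^\star(h)-L_\tau^\star(h^\star)
=\frac1\tau\sum_{t\le\tau}\Big(|m_t(h)-m_t(h^\star)|^2+\mathbb E|Z_t(h)|^2-\mathbb E|Z_t(h^\star)|^2\Big).
$$
Also,
$$
m_t(h)-m_t(h^\star)=(y_t(h)-y_t^\star)-Z_t(h)+(y_t^\star-\mathbb Ey_t^\star).
$$
By Assumption 2, every $h$ therefore satisfies
$$
c_0|h-h^\star|^\alpha\le3L_\tau(h)
+\frac3\tau\sum_{t\le\tau}\Big(\sup_{h'}|Z_t(h')|^2+|y_t^\star-\mathbb Ey_t^\star|^2\Big)+\Gamma_\tau .
$$
The squared residuals are nonnegative, so (1) gives
$$
\tau L_\tau(\hat h)\le TL_T(\hat h)\le TL_T(h^\star).
$$
Moreover, $\mathbb EL_T(h^\star)\le2v_T$. Substituting $h=\hat h$ and taking expectations yields the bound $6Tv_T/\tau+3v_T+4\Gamma_\tau$. Since $\tau\le T$, the lemma follows. ∎

*Proof of Lemma 2.* Choose a net of $\mathcal H$ with mesh $e^{-Mt}/n$ and cardinality $N$ satisfying $\log(2N)\le C(t+\log n)$. Replacing $h$ by a nearest net point changes $Z$ by at most $C/n$. A union bound over the net and the coordinates gives
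$$
\mathbb P\big(\max\nolimits_{\rm net}|Z|^2>x\big)\le CNe^{-cx/\nu}.
$$
Integration gives $\mathbb E\max_{\rm net}|Z|^2\le C\nu\log(2N)$. The approximation error is absorbed because $\nu\ge1/n$. ∎

*Proof of Lemma 3.* The set where $\operatorname{Re}(\zeta_ke^{\mathrm i\omega_ka})\ge|\zeta_k|/2$ contains closed intervals of length $2\pi/(3\omega_k)$, repeated with period $2\pi/\omega_k$. Every closed interval of length $8\pi/(3\omega_k)$ contains one of them.

Since $8\pi/3<9$ and $2\pi/(3\omega_k)\ge8\pi/(3\omega_{k+1})$, we can choose these intervals to be nested inside the given interval for $k=1,\dots,J$. On the last one, the sum is at least $\frac12\sum_k|\zeta_k|$. Replacing each $\zeta_k$ by $-\zeta_k$ gives a point where it is at most $-\frac12\sum_k|\zeta_k|$. The intermediate value theorem completes the proof. ∎

*Proof of Lemma 4.* Let $\Pi$ be the orthogonal projection onto the span of $\Delta(h')$ and the vectors $\Delta(h)$, $h\in\mathcal H_0$. Its rank is at most three, so the conditional mean of $\|\Pi w\|^2$ is at most $3\sigma^2/n$. By Markov's inequality, $\|\Pi w\|\le\sqrt Q/8$ with the stated probability.

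For $h\in\mathcal H_0\cup\{h'\}$,
$$
TL_T(h)-\|w\|^2=\|\Delta(h)\|^2-2\langle\Delta(h),\Pi w\rangle .
$$
On the event above, this is at least $3Q/4$ for $h\in\mathcal H_0$, and at most $3Q/8$ for $h=h'$. ∎
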